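# Learning from a Single Graph: Sharp Generalization Bounds for Node Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks for node prediction are usually trained on one graph, whose overlapping neighborhoods make the training examples dependent. We determine how many independent examples such a graph is worth. Suppose a graph with about $n$ nodes is sampled from an arbitrary population, and the model reads $l$ hops. We prove that distribution-free VC and Rademacher bounds hold with effective sample size $n/(\chi\lambda^l)$, up to logarithmic factors. Here $\lambda$ is the spectral norm of the expected adjacency matrix, and $\chi$ measures how uneven its top eigenvector is. On a fixed graph, the best effective sample size is the fractional distance-$l$ domination number, up to a universal constant. We prove matching lower bounds for all learning algorithms, on Erdős–Rényi graphs and on every fixed graph. The results require no smoothness and no particular architecture, and they remain informative when every two examples are dependent. Our key idea is a ghost sample that redraws only the variables that no two examples share.

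## 1 Introduction

A generalization bound converts a number of training examples into a guarantee on unseen data. For independent examples, the conversion is given by the VC dimension or the Rademacher complexity [1, 20]. Graph neural networks (GNNs) for node prediction are rarely trained on independent examples. The training set is typically one graph, and an example is a node together with its $l$-hop neighborhood.

As a concrete case, consider a random graph with a million nodes and average degree ten, and a model with four layers. Each neighborhood contains about one percent of the graph. Two neighborhoods typically share about a hundred nodes, so even a single pair of independent examples is hard to find. Does a small training error on this graph say anything about a fresh graph?

Most generalization bounds for GNNs assume many independent graphs [6, 11, 14, 16]. In that setting, Ju, Li, Sharma and Zhang [11] replaced the maximum degree by the spectral norm of the diffusion matrix. They asked whether a spectral norm bound also holds for node prediction when the graph is a random sample from a population [11, Section 4].

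The standard way to handle dependence is to split the examples into independent groups [9, 19]. When neighborhoods have $q$ nodes, this guarantees an effective sample size of order $n/q^2$. It gives nothing once all neighborhoods meet, which happens at half the diameter. For one function on a fixed graph, the correct value $n/q$ is known [5, 7, 23]. Those tail bounds do not supply the symmetrization on which VC and Rademacher theory rest. They also do not allow the neighborhoods to be random.

**Our Contribution.** We remove both restrictions.

- First, we answer the question of [11] for every architecture (Theorem 3.1). If a class has gap $R/\sqrt m$ on $m$ independent examples, then its gap on one random graph is $\tilde O(R\sqrt{\chi\lambda^l/n})$. On Erdős–Rényi graphs this permits depth almost up to the typical distance $\log_\lambda n$. We are not aware of such a bound even for a single function.
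- Second, we find the exact rate on every fixed graph (Theorems 3.2 and 3.3). With the best weighting of the nodes, the minimax excess risk for VC dimension $d$ is $\Theta(\min\{1,\sqrt{d/\nu}\})$, where $\nu$ is the fractional distance-$l$ domination number.

Both results follow from a symmetrization inequality for arbitrary overlapping functions of independent variables (Proposition 4.2), which is not specific to graphs.

## 2 Related Work

**Generalization in Graph Neural Networks:** Rademacher, PAC-Bayesian and VC bounds for independent graphs appear in [6, 11, 14, 16]. Verma and Zhang [22] study node prediction but treat neighborhoods as independent. Transductive bounds [4] compare labeled and unlabeled nodes of the same graph, whereas we compare with a fresh sample. Vasileiou, Stoll and Morris [21] allow arbitrary dependence inside a graph, so their inductive bound counts one graph as one example. Keriven and Viegas [12] study one large graph through the convergence of Lipschitz aggregation rules. Our bounds also cover unbounded weights and the 0–1 loss.

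**Overlapping Examples:** The dependency graph method is due to Janson [9]. Its Rademacher and PAC-Bayesian versions are in [19, 17]. Finner's inequality [5] and the read-$k$ tail bound [7] treat one function at a time. The closest work to Theorem 3.2 is that of Wang, Guo and Ramon [23], who introduced weighting by a fractional packing and obtained learning bounds through uniform covers. We use their weights. VC classes need not have finite uniform covers, so we need a different proof.

**Weak Dependence:** Dagan et al. [3] study learning under Dobrushin's condition, and sharp rates were obtained in [24]. Overlapping neighborhoods generally violate this condition, because one example reveals part of another exactly. Maurer and Pontil [15] prove uniform bounds for nonlinear statistics with small first and second differences.

## 3 Sharp Generalization Bounds for Node Prediction

We first describe the sampling model. We then state the upper bounds, compare them with prior results, and give the lower bounds.

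### 3.1 Problem setup

A *population* is a finite graph in which every node and edge $x$ has a probability $\pi_x\in(0,1]$. We call nodes and edges *elements*. Each element is switched on independently with probability $\pi_x$. The observed graph $G$ consists of the nodes that are on, and the edges that are on and join two such nodes. Let $n=\sum_v\pi_v$ be the expected number of nodes.

Each element carries an attribute $\xi_x$. The attributes are independent of each other and of $G$, and their laws are arbitrary. In particular they may be deterministic, so the population's features, labels and structure can be related in any way. The model includes Erdős–Rényi graphs, stochastic block models, node and edge sampling from a given network, and fixed graphs ($\pi\equiv1$).

**Examples and losses.** Fix $l\ge1$. Let $B(v)$ be the set of nodes within distance $l$ of $v$ in $G$. The *neighborhood* of $v$ is the subgraph induced on $B(v)$, with its attributes. The example $Z_v\in\mathcal Z$ is any function of $v$ and its neighborhood. Typically it is the model's input together with the label, and $l$ is chosen large enough to determine both.

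Let $\mathcal F$ be a class of loss functions $f:\mathcal Z\to[0,1]$, countable for measurability. The training loss and the expected loss on a fresh graph are
$$\hat{\mathcal L}(f)=\frac1n\sum_{v\in G}f(Z_v),\qquad \mathcal L(f)=\mathbb E\,\hat{\mathcal L}(f).$$
We measure $\mathcal F$ as in the independent case. With independent uniform signs $\varepsilon_i$, let
$$\mathfrak R_m=\sup_{z_1,\dots,z_m\in\mathcal Z}\ \mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\varepsilon_if(z_i)\Big|.$$
Let $R\ge1$ satisfy $\mathfrak R_m\le R/\sqrt m$ for all $m$. For the 0–1 loss and VC dimension $d$, one can take $R=C\sqrt d$ [2, Chapter 13]. The architecture enters our bounds only through $R$ and $l$.

**Growth of the population.** Let $M_{vu}=\pi_{uv}\pi_u$, with $\pi_{uv}=0$ for non-edges. The population has *growth* $(\lambda,\chi)$ if $\lambda\ge2$ and some vector $\psi$ satisfies, entrywise,
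$$1\le\psi\le\chi,\qquad M\psi\le\lambda\psi .$$
There are two natural choices.

- The matrix $M$ is similar to the symmetric matrix $A_{uv}=\sqrt{\pi_u}\,\pi_{uv}\sqrt{\pi_v}$, which is the expected adjacency matrix when all nodes are kept. For a connected population, take $\lambda=\max\{2,\|A\|\}$ and let $\psi$ be the Perron vector of $M$.
- Take $\psi\equiv1$ and $\chi=1$, and let $\lambda\ge2$ bound the expected degree of every sampled node.

**Notations.** We write $\|A\|$ for the spectral norm and $\|X\|_r=(\mathbb E|X|^r)^{1/r}$. For a signed measure $\mu$ on $\mathcal Z$, let $\|\mu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mu f|$. The letters $C,c$ denote positive universal constants.

### 3.2 Main results

To see what is possible, take a fixed graph in which all balls have $q$ nodes, and let the attributes be random signs. Each example $Z_v=q^{-1/2}\sum_{u\in B(v)}\xi_u$ has variance one, and their average has variance $q/n$. The graph is therefore worth at most $n/q$ independent examples. Our main result shows that this count is essentially right for whole classes, even when the graph is random.

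**Theorem 3.1.** *Suppose the population has growth $(\lambda,\chi)$, $n\ge2$, and $e^{-n}\le\delta\le1/2$. With probability at least $1-\delta$ over one attributed graph, every $f\in\mathcal F$ satisfies*
$$|\mathcal L(f)-\hat{\mathcal L}(f)|\le C\,l\,\Big(R+\sqrt{\log(1/\delta)}\Big)\sqrt{\frac{\chi\lambda^l\log(n/\delta)}{n}} .$$
*The expected supremum of the left side is at most $ClR\sqrt{\chi\lambda^l\log(n)/n}$.*

The bound does not depend on the size of the population. It is informative only when $\lambda^l\le n$, so the factor $l$ is at most $\log_2n$.

On a fixed graph, the logarithms disappear. For a probability vector $\alpha$ on the nodes, define
$$\hat{\mathcal L}_\alpha(f)=\sum_v\alpha_vf(Z_v),\qquad \mathcal L_\alpha(f)=\mathbb E\,\hat{\mathcal L}_\alpha(f),\qquad p(\alpha)=\max_u\sum_{v\in B(u)}\alpha_v .$$
Uniform weights give $p(\alpha)=\max_u|B(u)|/n$. The smallest value of $p(\alpha)$ is $1/\nu$, where by linear programming duality
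$$\nu=\max_{w\ge0}\Big\{\sum_vw_v:\sum_{v\in B(u)}w_v\le1\ \ \forall u\Big\}=\min_{c\ge0}\Big\{\sum_uc_u:\sum_{u\in B(v)}c_u\ge1\ \ \forall v\Big\}.\tag{1}$$
This is the fractional distance-$l$ domination number.

**Theorem 3.2.** *For every fixed graph, every $\alpha$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$|\mathcal L_\alpha(f)-\hat{\mathcal L}_\alpha(f)|\le\Big(8R+4\sqrt{\log(1/\delta)}\Big)\sqrt{p(\alpha)} .$$
*The expected supremum of the left side is at most $8R\sqrt{p(\alpha)}$.*

### 3.3 Comparison with prior art

Table 1 lists the effective sample size that each approach guarantees on one graph with degrees of order $\lambda$.

| Approach | Effective sample size | Applies to |
|---|---|---|
| Independent graphs [11, 21] | $1$ | smooth or Lipschitz GNNs |
| Dependency graphs [9, 19] | $n/\lambda^{2l}$ | any class, fixed graph |
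| Read-$k$ tail bounds [5, 7, 23] | $n/\lambda^{l}$ | classes with finite uniform covers, fixed graph |
| **Theorem 3.2** | $n/\lambda^{l}$ | any class, fixed graph |
| **Theorem 3.1** | $n/(\lambda^{l}\,l^2\log n)$ | any class, random graph |

*Table 1: How many independent examples is one graph worth?*

The improvement over dependency graphs can be unbounded. The polarity graph of a projective plane has diameter two and degrees of order $\sqrt n$. For $l=1$, every two neighborhoods intersect, so no independent group has more than one example. Theorem 3.2 gives an effective sample size of order $\sqrt n$.

### 3.4 A matching lower bound

In the next result, the learner sees the graph and all features and labels, and it may output any prediction rule. Excess risk refers to the 0–1 loss on a fresh sample.

**Theorem 3.3.** *For all $d,l\ge1$, there is a class of $2^d$ networks, each with $l$ rounds of max aggregation, for which the following hold for every learner.*

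*(a) For every fixed graph and all test weights $\alpha$, there are independent attributes under which the expected excess risk is at least $\frac1{20}\min\{1,\sqrt{d/\nu}\}$.*

*(b) For the Erdős–Rényi graph $G(n,\lambda/n)$ with $\lambda\ge2$ and $\lambda^l\le n/(4l)$, there are i.i.d. attributes under which the expected excess risk is at least $c\min\{1,\sqrt{d\lambda^l/n}\}$.*

Part (a) matches Theorem 3.2, with the best weights, up to a constant. Part (b) matches Theorem 3.1 up to the factor $l\sqrt{\log n}$. For example, if $\lambda^l=n^a$ with $0<a<1$ and $d$ is fixed, the minimax excess risk is $n^{-(1-a)/2}$ up to logarithmic factors.

**Remark 3.4.** The factor $\chi$ cannot be dropped. For a star and $l=1$, we have $\|A\|=\sqrt{n-1}$ but $\nu=1$, so part (a) rules out learning. In this example $\chi\|A\|=n-1$.

## 4 Proof Techniques and Extensions

The classical proof swaps each training example with a ghost example [20]. This fails for overlapping neighborhoods, because replacing one of them alters the others. Our proof has two parts:

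- **Part I:** We build a ghost sample for examples that read prescribed sets of variables.
- **Part II:** We expose a random graph in rounds, so that within each round these sets are prescribed.

**Part I:** *A partial ghost sample.* Let $\xi=(\xi_u)_{u\in U}$ be finitely many independent variables. A *local family* consists of a random index $\omega$ independent of $\xi$, a set $B_\omega\subseteq U$, and an example $z_\omega(\xi)\in\mathcal Z$ that depends on $\xi$ only through $\xi_{B_\omega}$. The family has *load* at most $p\in(0,1]$ if $\Pr(u\in B_\omega)\le p$ for every $u$. Its *empirical measure* is
$$\mu(\xi)=\mathbb E_\omega\,\delta_{z_\omega(\xi)} .$$

Draw independent indices $\omega_1,\dots,\omega_m$. Let $S$ be the set of variables that lie in at least two of the sets $B_{\omega_i}$. Let $\tilde\xi$ agree with $\xi$ on $S$ and with an independent copy $\xi'$ elsewhere. Put $Z_i=z_{\omega_i}(\xi)$ and $Z_i'=z_{\omega_i}(\tilde\xi)$.

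**Lemma 4.1.** *(a) Given the indices and $\xi_S$, the $2m$ examples $Z_i,Z_i'$ are independent, and $Z_i'$ has the same law as $Z_i$.*

*(b) The measure $\mu'(\xi)=\mathbb E[\frac1m\sum_i\delta_{Z_i'}\mid\xi]$ is the empirical measure of a local family with load at most $(m-1)p^2$. Moreover, $\mathbb E\mu'=\mathbb E\mu$.*

**Proposition 4.2.** *For a local family with load at most $p$, let $\Delta=\|\mu-\mathbb E\mu\|_{\mathcal F}$ and $m_j=\lceil4^{j-1}/p\rceil$. Then, for all $t\ge0$,*
$$\mathbb E\Delta\le2\sum_{j\ge0}\mathfrak R_{m_j}\le8R\sqrt p,\qquad \Pr\big(\Delta>(8R+4t)\sqrt p\big)\le e^{-t^2}.$$

**Proof Sketch.** By part (a), replacing $\mu$ with $\mu'$ costs one Rademacher complexity. The measure $\mu'$ still depends on the training data. By part (b), however, it has the same form as $\mu$, with a quarter of the load when $m\approx1/(4p)$. The next step can then use four times as many examples, so the costs form a geometric series. The complete proof is in Appendix A.1.

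**Part II:** *Exposing the graph in rounds.* Let $\theta=e^{-1/l}$. Let $G^+$ be sampled with the slightly larger probabilities $\min\{1,\pi_x/\theta\}$, and denote its balls by $B^+(u)$. For an integer $k\ge2$, define
$$q_k=\Big(\mathbb E\sum_{u\in G^+}|B^+(u)|^{k+1}\Big)^{1/k}.$$
For large $k$, this is a soft version of the largest ball size.

**Lemma 4.3.** *For every population, every $k\ge2$ and every $1\le r\le k$,*
$$\Big\|\sup_f|\mathcal L(f)-\hat{\mathcal L}(f)|\Big\|_r\le C\,l\,(R+\sqrt r)\sqrt{\Big(1+\frac rn\Big)\frac{q_k}{n}} .$$

**Lemma 4.4.** *Suppose the growth is $(\lambda,\chi)$, $\chi\lambda^l\le n$, and $k\ge\max\{2,\log n\}$. Then $q_k\le Ck\chi\lambda^l$.*

**Proof Sketch.** We obtain $G$ from the population by rounds of deletions, each of which removes about a $1/l$ fraction of the elements. To analyze one round, we condition on the earlier deletions and put the later ones into the index $\omega$. An example then reads only its neighborhood in the graph where the current round is skipped. This set does not depend on the current round, and its expected size is still $O(\chi\lambda^l)$. A given element is read only if it survives all later deletions, so the loads decay geometrically across rounds. The complete proofs are in Appendix A.2.

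**Remark 4.5.** Knop, Lovett, McGuire and Yuan [13] used the sparsity of the doubly covered set to compare fractional and integral block sensitivity. Exposure in several rounds is a classical device for random graphs [10]. The new points are that local families are closed under the ghost step, and that later rounds can serve as the index of a local family.

### 4.1 Extensions

**Fast rates.** The same ghost sample gives bounds in the multiplicative form used in [11].

**Corollary 4.6.** *In the setting of Theorem 3.2, let $\mathcal F$ be $\{0,1\}$-valued with VC dimension $d\ge1$, and let $p=p(\alpha)$. For every $\eta\in(0,1]$,*
$$\mathbb E\sup_f\big[\mathcal L_\alpha(f)-(1+\eta)\hat{\mathcal L}_\alpha(f)\big]_+\le\frac{C\,d\,p\log(2/p)}{\eta}.$$

The proof is in Appendix A.4. The series in Proposition 4.2 also handles slower rates: if $\mathfrak R_m=O(m^{-a})$ with $a>0$, then the expected gap is $O(p^a)$.

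**Few labels.** Suppose only $N$ uniformly drawn nodes of $G$ are labeled. Given the attributed graph, they are independent examples, so this adds $2R/\sqrt N$ to the expected gap. Normalizing by the actual number of nodes adds at most $n^{-1/2}$.

**Neighbor sampling.** Suppose each node aggregates $k$ uniformly sampled neighbors, as in GraphSAGE [8], and its label is part of its own attribute. Put the sampled tree into $\omega$. On a fixed regular graph, every position of the tree is a uniformly random node, so the load is at most $(1+k+\dots+k^l)/n$. Proposition 4.2 then gives a degree-free bound for the loss averaged over the sampling.

## 5 An Algorithm for Training on a Single Graph

On a fixed graph, the optimal rate is attained by the weighting scheme of [23]:

1. Solve the packing program in (1), and set $\alpha=w/\nu$.
2. Minimize the weighted training loss $\hat{\mathcal L}_\alpha$ over the class.

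The first step uses only the graph and the depth. By Theorem 3.2, the expected excess risk under $\mathcal L_\alpha$ is at most $16R/\sqrt\nu$, which is $O(\sqrt{d/\nu})$ for VC dimension $d$. By Theorem 3.3(a), no algorithm improves on this in the worst case, on any graph. If the examples are identically distributed, then $\mathcal L_\alpha=\mathcal L$, and the weights do not change the target.

## 6 Conclusion

Overlap between neighborhoods costs a factor equal to their size, rather than its square. This holds for every class with a distribution-free Rademacher bound, and it survives randomness in the graph itself.

Three questions remain. For random graphs, our upper and lower bounds differ by the factor $l\sqrt{\log n}$. Our bounds use the worst-case Rademacher complexity, and we do not know whether its value on the observed graph suffices. Finally, Part II requires independent sampling and neighborhoods that grow when elements are added. It does not cover preferential attachment or nearest-neighbor graphs.

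## Appendix A: Proofs

**Organization.** Appendix A.1 treats local families and fixed graphs, and Appendix A.2 treats random graphs. Appendix A.3 proves the lower bounds, and Appendix A.4 proves the fast rate.

We use one standard fact.

**Fact A.1.** *Let $Z_1,Z_1',\dots,Z_m,Z_m'$ be independent, with $Z_i'$ distributed as $Z_i$. Let $Y=\|\frac1m\sum_i(\delta_{Z_i}-\delta_{Z_i'})\|_{\mathcal F}$. Then $\mathbb EY\le2\mathfrak R_m$, and $\mathbb Ee^{s(Y-2\mathfrak R_m)}\le e^{s^2/(4m)}$ for all $s\ge0$.*

*Proof.* Swapping any of the pairs preserves the joint law, so we may insert random signs. The triangle inequality gives the first claim. Each of the $2m$ variables changes $Y$ by at most $c_i=1/m$. The bounded differences inequality $\mathbb Ee^{s(Y-\mathbb EY)}\le\exp(s^2\sum_ic_i^2/8)$ [2, Section 6.1] gives the second. ∎

### A.1 Proof for local families (Lemma 4.1, Proposition 4.2 and Theorem 3.2)

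*Proof of Lemma 4.1.* (a) The sets $D_i=B_{\omega_i}\setminus S$ are pairwise disjoint. Given the indices and $\xi_S$, the example $Z_i$ is a function of $\xi_{D_i}$, and $Z_i'$ is the same function of $\xi'_{D_i}$.

(b) By symmetry among the indices, $\mu'(\xi)=\mathbb E[\delta_{Z_1'}\mid\xi]$. Take $\omega'=(\omega_1,\dots,\omega_m,\xi')$ as the new index, which is independent of $\xi$. Given $\omega'$, the example $Z_1'$ depends on $\xi$ only through the set
$$B_{\omega'}=B_{\omega_1}\cap\bigcup_{i\ge2}B_{\omega_i}.$$
The indices are independent, so $\Pr(u\in B_{\omega'})\le p\cdot(m-1)p$. Given $\omega_1,\dots,\omega_m$, the vector $\tilde\xi$ has the same law as $\xi$. Hence $\mathbb E\mu'=\mathbb E\mu$. ∎

*Proof of Proposition 4.2.* Let $p_j=4^{-j}p$, so that $m_j=\lceil1/(4p_j)\rceil$ and $(m_j-1)p_j^2\le p_{j+1}$. Start from $\mu_0=\mu$. Apply Lemma 4.1 to the family of $\mu_j$ with $m=m_j$, and call the result $\mu_{j+1}$. Then $\mu_j$ comes from a local family with load at most $p_j$, and $\mathbb E\mu_j=\mathbb E\mu$.

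In this family, $B_\omega$ is nonempty with probability at most $|U|p_j$. When $B_\omega$ is empty, the example does not depend on $\xi$. Therefore $\|\mu_j-\mathbb E\mu\|_{\mathcal F}\le|U|p_j\to0$ for every $\xi$, and
$$\Delta\le\sum_{j\ge0}X_j,\qquad X_j=\|\mu_j-\mu_{j+1}\|_{\mathcal F}.$$

With the examples drawn in step $j$, we have
$$\mu_j=\mathbb E\Big[\frac1{m_j}\sum_i\delta_{Z_i}\,\Big|\,\xi\Big],\qquad \mu_{j+1}=\mathbb E\Big[\frac1{m_j}\sum_i\delta_{Z_i'}\,\Big|\,\xi\Big].\tag{2}$$
Thus $X_j\le\mathbb E[Y\mid\xi]$, with $Y$ as in Fact A.1. By Lemma 4.1(a), that fact applies conditionally on the indices and $\xi_S$. Jensen's inequality gives
$$\mathbb EX_j\le2\mathfrak R_{m_j},\qquad \mathbb E\exp\big(s\sqrt{m_j}\,(X_j-2\mathfrak R_{m_j})\big)\le e^{s^2/4}\quad(s\ge0).$$

Let $\beta=\sum_jm_j^{-1/2}\le4\sqrt p$. Summing the first inequality gives $\mathbb E\Delta\le2\sum_j\mathfrak R_{m_j}\le2R\beta\le8R\sqrt p$.

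For the tail, apply convexity of the exponential with the weights $m_j^{-1/2}/\beta$:
$$\mathbb E\exp\Big(\frac s\beta\sum_j(X_j-2\mathfrak R_{m_j})\Big)\le e^{s^2/4}.$$
Markov's inequality with $s=2t$ gives $\Pr(\Delta>2R\beta+t\beta)\le e^{-t^2}$. ∎

*Proof of Theorem 3.2.* Let $U$ be the set of elements. Let $\omega$ be a node drawn from $\alpha$, and let $B_\omega$ be the set of elements in its neighborhood. A node $u$ lies in the neighborhood of $v$ exactly when $v\in B(u)$. An edge lies there only if its endpoints do. The load is therefore at most $p(\alpha)$, and Proposition 4.2 applies. ∎

We also need an unnormalized moment form. Suppose the index is governed by a finite measure $Q$ of mass $W$. Let $\rho=\max_uQ(u\in B_\omega)$ and $\mu=\int\delta_{z_\omega(\xi)}\,Q(d\omega)$. Apply Proposition 4.2 to $Q/W$ and integrate the tail, using $\Gamma(r/2+1)\le r^{r/2}$. For $r\ge1$, this gives
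$$\big\|\,\|\mu-\mathbb E\mu\|_{\mathcal F}\big\|_r\le(8R+4\sqrt r)\sqrt{W\rho}.\tag{3}$$
If $W\rho=0$, both sides vanish.

### A.2 Proof for random graphs (Theorem 3.1)

*Proof of Lemma 4.3.* Add to $\mathcal Z$ a point $\perp$ at which every $f$ vanishes. The inequality $\mathfrak R_m\le R/\sqrt m$ still holds, and $\|\cdot\|_{\mathcal F}$ ignores mass at $\perp$.

**The rounds.** Choose $T\ge1$ with $\theta^T\le\min_x\pi_x$. Define $\theta_{x,t}$ for $1\le t\le T$ by
$$\prod_{s\le t}\theta_{x,s}=\max\{\pi_x,\theta^t\}.$$
Then $\theta\le\theta_{x,t}\le1$, and the product over all rounds is $\pi_x$. Let $I_{x,t}$ be independent Bernoulli coins with means $\theta_{x,t}$, and switch $x$ on when all its coins equal one. This produces $G$ with the correct law.

Call $x$ *active* in round $t$ if $\theta_{x,t}<1$. An active element has $\pi_x<\theta^{t-1}$, so
$$\Pr(I_{x,s}=1\text{ for all }s<t)=\theta^{t-1}.\tag{4}$$

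We reveal the rounds in the order $T,T-1,\dots,1$, and then the attributes. Let $\mathcal A_t$ be generated by the coins of rounds $t,\dots,T$, with $\mathcal A_{T+1}$ trivial. Put $\hat\mu=\frac1n\sum_{v\in G}\delta_{Z_v}$ and $\mu^{(t)}=\mathbb E[\hat\mu\mid\mathcal A_t]$. Then
$$\hat\mu-\mathbb E\hat\mu=(\hat\mu-\mu^{(1)})+\sum_{t=1}^T(\mu^{(t)}-\mu^{(t+1)}).\tag{5}$$

**Two estimates.** The number $N^+$ of nodes of $G^+$ is a sum of independent Bernoulli variables with mean at most $en$. Hence $\mathbb Ee^{N^+}\le e^{5n}$, which gives
$$\|N^+\|_r\le5n+r.\tag{6}$$

For a graph $H$ and an element $x$, let $b_H(x)$ count the nodes of $H$ whose neighborhood contains $x$. If $x$ is the node $u$ or an edge at $u$, then $b_H(x)\le|B_H(u)|$. Since $1+\deg_H(u)\le|B_H(u)|$,
$$\sum_xb_H(x)^k\le\sum_{u\in H}|B_H(u)|^{k+1}.\tag{7}$$
The right side increases with $H$.

**The attributes.** Condition on all coins, and apply (3) to the attributes, with mass $1/n$ on each node of $G$. Then $W$ is the number of nodes divided by $n$, and $\rho=\max_xb_G(x)/n$. The graph $G$ is stochastically dominated by $G^+$. By (6) and (7), $\|W\|_r\le5+r/n$ and $\|\rho\|_r\le\|\rho\|_k\le q_k/n$. The Cauchy–Schwarz inequality gives
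$$\big\|\,\|\hat\mu-\mu^{(1)}\|_{\mathcal F}\big\|_r\le K:=(8R+4\sqrt r)\sqrt{(5+r/n)\,q_k/n}.$$

**One round.** Fix $t$ and condition on $\mathcal A_{t+1}$. Let $G_t$ be the graph obtained by setting all coins of round $t$ to one. It contains $G$ and does not depend on round $t$. Unconditionally it is stochastically dominated by $G^+$, because each element is on independently with probability $\pi_x/\theta_{x,t}\le\pi_x/\theta$.

We define a local family whose variables are the round-$t$ coins of the active elements.

- The index $\omega$ consists of the coins of rounds $s<t$, all attributes, and a node $v$ of $G_t$.
- The measure $Q$ is the law of those coins and attributes, times mass $1/n$ on each node of $G_t$.
- The example is $Z_v$ if $v\in G$, and $\perp$ otherwise.
- The set $B_\omega$ consists of the active elements in the neighborhood of $v$ in $G_t$.

Since $G\subseteq G_t$, the neighborhood of $v$ in $G$ is determined by which elements of its neighborhood in $G_t$ survive round $t$. Inactive elements always survive. So the example depends only on the coins in $B_\omega$. Up to mass at $\perp$, the empirical measure of this family is $\mu^{(t)}$, and its mean is $\mu^{(t+1)}$.

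The mass $W$ of $Q$ is the conditional expectation of the number of nodes of $G_t$, divided by $n$. By Jensen's inequality and (6), $\|W\|_r\le5+r/n$.

The load of an active element is $\rho_x=\frac1n\mathbb E[b_{G_t}(x)\mid\mathcal A_{t+1}]$. The count $b_{G_t}(x)$ vanishes outside the event in (4), and that event is independent of $\mathcal A_{t+1}$. By the conditional Hölder inequality,
$$\rho_x^k\le n^{-k}\,\theta^{(t-1)(k-1)}\,\mathbb E[b_{G_t}(x)^k\mid\mathcal A_{t+1}].$$
Sum over the active elements, take expectations, and use (7). Since $k\ge2$,
$$\big\|\max_x\rho_x\big\|_r\le\big\|\max_x\rho_x\big\|_k\le\theta^{(t-1)/2}\,q_k/n .$$
Applying (3) conditionally and then the Cauchy–Schwarz inequality gives
$$\big\|\,\|\mu^{(t)}-\mu^{(t+1)}\|_{\mathcal F}\big\|_r\le\theta^{(t-1)/4}K .$$

**Summing the rounds.** We have $\sum_{t\ge1}\theta^{(t-1)/4}=(1-e^{-1/(4l)})^{-1}\le4l+1$. By (5), the left side of the lemma is at most $(4l+2)K$. ∎

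*Proof of Lemma 4.4.* Let $M^+$ be the analogue of $M$ for $G^+$, and put $\Lambda=\lambda/\theta^2$. Then $M^+\psi\le\Lambda\psi$ and $\Lambda^l=e^2\lambda^l$.

Condition on a node $v$ being on, and explore its ball breadth first. Reveal the state of a node only when an edge leading to it is found to be on. Each element is then examined at most once. Hence $|B^+(v)|$ is stochastically dominated by $Y_l(v)$, the size of generations $0,\dots,l$ of a branching process started at $v$. In this process, an individual of type $w$ has a child of type $u$ with probability $M^+_{wu}$, independently over $u$. It satisfies
$$\log\mathbb Ee^{sY_j(v)}\le s+\sum_uM^+_{vu}\big(\mathbb Ee^{sY_{j-1}(u)}-1\big).\tag{8}$$

Set $s=1/(8\chi\Lambda^l)$, $g_0=s$, and $g_j=s+\Lambda g_{j-1}(1+\chi g_{j-1})$. We claim that $g_j\le4s\Lambda^j$ for $j\le l$. Indeed, by induction and $\Lambda\ge2$,
$$g_j\le s\sum_{i\le j}\Lambda^i\cdot\prod_{i<j}(1+\chi g_i)\le2s\Lambda^j\exp(4\chi s\Lambda^j)\le2e^{1/2}s\Lambda^j .$$
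In particular, $\chi g_j\le1/2$. Since $e^y-1\le y(1+y)$ on $[0,1]$, induction in (8) gives $\log\mathbb Ee^{sY_j(v)}\le g_j\psi_v\le1/2$.

It follows that $\mathbb EY_l(v)^{k+1}\le e^{1/2}(k+1)!\,s^{-k-1}$. The expected number of nodes of $G^+$ is at most $en$, so
$$q_k\le s^{-1}\big(5n\,s^{-1}(k+1)!\big)^{1/k}.$$
Finally, $s^{-1}=8e^2\chi\lambda^l\le60n$, $k\ge\log n$, and $((k+1)!)^{1/k}\le k+1$. Thus $q_k\le Ck\chi\lambda^l$. ∎

*Proof of Theorem 3.1.* Let $\Delta=\sup_f|\mathcal L(f)-\hat{\mathcal L}(f)|$. Take an integer $1\le r\le n+1$, and put $k=r+\lceil\log n\rceil$. We claim that
$$\|\Delta\|_r\le Cl(R+\sqrt r)\sqrt{k\chi\lambda^l/n}.$$
If $\chi\lambda^l\le n$, this follows from Lemmas 4.3 and 4.4. Otherwise it holds because $\|\Delta\|_r\le1+\|N^+\|_r/n\le C$ by (6).

The case $r=1$ is the expectation bound. For the tail bound, take $r=\lceil\log(1/\delta)\rceil$ and use $\Pr(\Delta>e\|\Delta\|_r)\le e^{-r}$. ∎

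### A.3 Proof of the matching lower bound (Theorem 3.3)

We use Assouad's method [18].

**The instance.** Fix numbers $c_u\in[0,1]$ with sum $m>0$, and let $\gamma=\frac13\min\{1,\sqrt{d/m}\}$. For $\sigma\in\{\pm1\}^d$, the attributes are drawn independently across nodes as follows. Node $u$ is a *source* with probability $c_u$. It has an independent uniform priority $r_u\in(0,1)$ and uniform type $i_u\in\{1,\dots,d\}$. It also has an opinion $o_u\in\{\pm1\}$, which equals $\sigma_{i_u}$ with probability $(1+\gamma)/2$.

The feature of $u$ is $r_ue_{i_u}\in\mathbb R^d$ if $u$ is a source, and zero otherwise. The label of $v$ is the opinion of the source with the highest priority in $B(v)$. If $B(v)$ has no source, the label is $+1$.

The network $h_\sigma$ takes coordinatewise maxima over each node and its neighbors for $l$ rounds. It outputs $\sigma_i$, where $i$ is the largest coordinate, or $+1$ if the vector is zero. The class is $\{h_\sigma\}$.

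**The risk.** Given the test graph and its features, $h_\sigma$ is the Bayes rule. A rule $g$ has excess risk at node $v$ at least
$$\gamma\,\Pr\big(B(v)\text{ has a source and }g(v)\ne\sigma_i\big),$$
where $i$ is the type of the source with the highest priority.

Draw $\sigma$ uniformly. The test graph and its features are independent of $\sigma$ and of the training data. Conditionally on them, $g(v)$ is an estimator of one fixed coordinate $\sigma_i$.

The training data is a function of the graph, the features and the opinions of the sources. Flipping $\sigma_i$ affects only the sources of type $i$, of which there are $m/d$ in expectation. The Kullback–Leibler divergence between the two training laws is therefore at most
$$\frac md\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3m\gamma^2}{d}\le\frac13 .$$
By Pinsker's inequality, their total variation distance is below $1/2$. Every estimator of $\sigma_i$ thus errs with probability at least $1/4$.

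Suppose each ball contains a source with probability at least $\beta$. Averaged over $\sigma$, the expected excess risk at every node is then at least
$$\frac\beta{12}\min\{1,\sqrt{d/m}\}.\tag{9}$$
For any test weights, some $\sigma$ attains this average.

**Part (a).** Let $c$ solve the covering program in (1). Optimality implies $c_u\le1$. Then $m=\nu$, and we may take $\beta=1-1/e$. Since $(1-1/e)/12>1/20$, the claim follows from (9).

**Part (b).** Take $c_u=\lambda^{-l}$, so that $m=n/\lambda^l$. Explore the graph from $v$ breadth first. While fewer than $\lambda^l$ nodes have been found, at least $n'=\lceil n-\lambda^l\rceil$ remain, and we test the current node against exactly $n'$ of them. Thus $|B(v)|$ stochastically dominates $\min\{Y,\lambda^l\}$, where $Y$ is the size of generation $l$ in a Galton–Watson process with $\mathrm{Binomial}(n',\lambda/n)$ offspring.

The offspring mean satisfies $\lambda'\ge\lambda(1-\frac1{4l})\ge\frac32$, and the offspring variance is at most $\lambda'$. Hence
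$$\mathbb EY\ge\tfrac34\lambda^l,\qquad \mathbb EY^2\le\Big(1+\frac1{\lambda'-1}\Big)(\mathbb EY)^2\le3(\mathbb EY)^2 .$$
The Paley–Zygmund inequality gives $\Pr(|B(v)|\ge\frac38\lambda^l)\ge\frac1{12}$. We may therefore take $\beta=(1-e^{-3/8})/12$ in (9). ∎

### A.4 Proof of the fast rate (Corollary 4.6)

Use the measures $\mu_j$ and sizes $m_j$ of Appendix A.1. Let $\eta_j=2^{-j-2}\eta$, so that $\prod_j(1+\eta_j)\le e^{\eta/2}\le1+\eta$. Define
$$E_j=\sup_f\big[\mu_{j+1}f-(1+\eta_j)\mu_jf\big]_+ .$$
Chaining these inequalities and letting $j\to\infty$ gives, for every $f$,
$$\mathcal L_\alpha(f)\le(1+\eta)\Big(\hat{\mathcal L}_\alpha(f)+\sum_jE_j\Big).$$

By (2), Jensen's inequality and Lemma 4.1(a), we have $m_j\,\mathbb EE_j\le\mathbb E\sup_f[V_f]_+$, where
$$V_f=\sum_{i=1}^{m_j}\Big[\Big(1+\frac{\eta_j}2\Big)\varepsilon_i\big(f(Z_i')-f(Z_i)\big)-\frac{\eta_j}2\big(f(Z_i')+f(Z_i)\big)\Big].$$

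Condition on the examples. We have $(f(Z_i')-f(Z_i))^2\le f(Z_i')+f(Z_i)$ and $(1+\eta_j/2)^2\le2$. The inequality $\cosh x\le e^{x^2/2}$ then gives $\mathbb E_\varepsilon e^{\eta_jV_f/2}\le1$. By Sauer's lemma, $\mathcal F$ has at most $(2m_j+1)^d$ restrictions to the examples. Therefore
$$\mathbb EE_j\le\frac{2\log\big(1+(2m_j+1)^d\big)}{\eta_jm_j}.$$
Since $4^{j-1}/p\le m_j\le4^j/p$, the right side is at most $Cdp\,2^{-j}(j+\log(2/p))/\eta$. Summing over $j$ completes the proof. ∎
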